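# Necessary and Sufficient Conditions for Laws of Large Numbers for Random Linear Programs with Bounded Errors or Bounded Means

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which sequences of linear programs, written in Prékopa's normal form with optimum values bounded away from zero and infinity, obey the weak law of large numbers under all uniformly bounded, centered, independent errors in the constraint matrix. The mean matrices, their dimensions and the pattern of uncertain coefficients are arbitrary. The law holds exactly when a Rademacher average over nearly optimal primal and dual solutions tends to zero, and it then holds under all bounded, centered, jointly negatively associated errors with the same pattern. When every coefficient is uncertain, we also characterize the strong law. For bounded mean matrices we obtain an explicit criterion for the weak law under moment conditions, with negative association needed only within rows and within columns. Two examples show that, in general, the transfer from independence to negative association needs bounded errors and joint negative association.

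**Keywords:** Random linear programs; Laws of large numbers; Negative association; Matrix games; Bernoulli processes

## 1. Introduction

The coefficients of a large linear program are seldom known exactly, and one would like to know whether their errors accumulate or cancel in the optimum value. Prékopa [10] posed this question as a law of large numbers, and proved weak and strong laws for independent errors. Fakoor and Zare [6] carried these laws over to errors whose rows and columns have the following property, which comes from [2, 9].

**Definition.** Finitely many random variables are *negatively associated* (NA) if any two bounded, coordinatewise nondecreasing functions of disjoint groups of them have nonpositive covariance.

Independent variables are NA. We call a random matrix NA, or independent, when the family of all its entries is.

Let $A=(a_{ik})$ be a fixed $m\times n$ matrix and $\xi=(\xi_{ik})$ a matrix of centered errors. After positive costs and right-hand sides have been scaled to one, the random program is

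$$\mu=\max\{x_1+\dots+x_n:\ (A+\xi)x\le \mathbf 1,\ x\ge0\},\tag{1}$$

and the program of the means is

$$\mu^{(0)}=\max\{x_1+\dots+x_n:\ Ax\le \mathbf 1,\ x\ge0\}.\tag{2}$$

In [6], following [10], the convergence $\mu-\mu^{(0)}\to0$ is proved when $m$ and $n$ are comparable and (2) and its dual have optimal solutions whose normalized coordinates are all $O(1/n)$. Tanikawa [13] studies further conditions for such laws. Recent work gives much finer information when the entries have a common mean: see [5, 15] for the fluctuations of the value of a random game, and [1, 3] for programs with many random constraints. For general means, Fakoor and Zare doubted that a theory covering every program could be built, and we know of no earlier necessary and sufficient condition.

This paper gives such conditions. Assume that $\mu^{(0)}$ stays bounded away from zero and infinity.

- For arbitrary means and any prescribed pattern of uncertain coefficients, Theorem 1 characterizes the programs that obey the weak law under all bounded independent errors. The same programs obey it under all bounded NA errors.
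- Theorem 2 does the same for the strong law, when every coefficient is uncertain.
- Theorem 3 treats bounded means, and errors that are NA within rows and within columns. For errors with bounded $p$th moments, $p>1$, the weak law always holds if and only if some asymptotically optimal primal solution has normalized coordinates $o(m^{-1/p})$ and some dual one has $o(n^{-1/p})$. For exponential moments, including Gaussian errors, the thresholds are $1/\log (2m)$ and $1/\log (2n)$.

Our model is the characterization of uniform laws of large numbers by Rademacher averages [8]. The optimum of a program, however, is governed by a min-max, which is neither convex nor concave in the errors, so the usual symmetrization argument does not apply. Sufficiency follows quickly from theorems of Bednorz and Latała [4] and Talagrand [12]. The main difficulty is necessity. The primal solution is chosen after the errors are seen, so one realization of independent errors has to defeat all primal solutions at once. Lemma 3 constructs such errors, with constants that do not depend on the dimensions.

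Section 1.1 contains the notation and four lemmas. The theorems and the examples are in Section 2.

### 1.1. Preliminaries

The letter $C$ denotes absolute constants. Let $\Delta_n$ be the probability simplex in $\mathbb R^n$, put $x(B)=\sum_{k\in B}x_k$, and define

$$v(A)=\min_{x\in\Delta_n}\max_{y\in\Delta_m}y^TAx=\max_{y\in\Delta_m}\min_{x\in\Delta_n}y^TAx .$$

Then $\mu^{(0)}=1/v(A)$ if $v(A)>0$, and (2) is unbounded otherwise.

We consider sequences $A_N,\xi_N$ of arbitrary sizes $m_N\times n_N$, and usually omit the index $N$. The *weak law* holds if $v(A+\xi)-v(A)\to0$ in probability, and the *strong law* holds if this convergence is almost sure. If $\mu^{(0)}$ is bounded away from zero and infinity, these statements are equivalent to $\mu-\mu^{(0)}\to0$ in the same sense. The results on $v$ do not need that assumption.

For $\varepsilon,K>0$, the sets of nearly optimal normalized solutions are

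$$X_\varepsilon=\{x\in\Delta_n:\max_y y^TAx\le v(A)+\varepsilon\},\qquad Y_K=\{y\in\Delta_m:\min_x y^TAx\ge v(A)-K\}.$$

They are nonempty, compact and convex. Replacing $A$ by $-A^T$ changes the sign of $v$ and exchanges the primal and dual sets. It is therefore enough to study upward deviations of $v$.

A *tolerance matrix* is a matrix $D=(d_{ik})$ with entries in $[0,1]$. A sequence of centered errors is *$D$-bounded* if $|\xi_{ik}|\le Kd_{ik}$ for some $K$ that does not depend on $N$. Thus $d_{ik}=0$ marks a coefficient that is known exactly. When all $d_{ik}=1$ we simply say *bounded*.

Throughout, $\sigma$ denotes an array of independent symmetric signs. The quantity that decides the weak law is

$$\kappa_{\varepsilon,K}(A,D)=\min_{x\in X_\varepsilon}\ E\max_{y\in Y_K}\Big|\sum_{i,k}y_i\,d_{ik}\sigma_{ik}\,x_k\Big|.\tag{3}$$

It lies in $[0,1]$ and is nondecreasing in $K$.

**Lemma 1.** If $|\xi_{ik}|\le K$ for all $i,k$, then for every $x\in X_\varepsilon$,

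$$v(A+\xi)-v(A)\le\varepsilon+\max_{y\in Y_K}|y^T\xi x|.$$

**Proof of Lemma 1.** Let $y$ be an optimal maximizing strategy for $A+\xi$. If $y\notin Y_K$, some $\tilde x$ has $y^TA\tilde x<v(A)-K$, so $v(A+\xi)\le y^T(A+\xi)\tilde x<v(A)$. If $y\in Y_K$, use $v(A+\xi)\le y^T(A+\xi)x\le v(A)+\varepsilon+y^T\xi x$. ∎

We need two known results. For a bounded set $S\subset\mathbb R^d$, let $b(S)=E\sup_{z\in S}|\langle z,\sigma\rangle|$. Let $g(S)$ be the expected supremum of the canonical Gaussian process on $S$.

**(BL)** (Bednorz and Latała [4, Theorem 1.1]) There are sets $S_1,S_2$ with $S\subset S_1+S_2$, $\sup_{z\in S_1}\|z\|_1\le Cb(S)$ and $g(S_2)\le Cb(S)$.

**(T)** (Talagrand [12]; see [14, Sections 8.5 and 8.6]) Suppose that $0\in S$ and that $Ee^{\langle h,\zeta\rangle}\le e^{\|h\|_2^2}$ for all $h$. Then $\sup_{z\in S}|\langle z,\zeta\rangle|$ has mean at most $Cg(S)$. For $u\ge0$, it exceeds $C(g(S)+u\sup_{S}\|z\|_2)$ with probability at most $2e^{-u^2}$.

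**Lemma 2.** Let $\zeta_1,\dots,\zeta_d$ be centered and NA, with $|\zeta_j|\le1$, and let $S\subset\mathbb R^d$ be bounded. Then

$$E\sup_{z\in S}|\langle z,\zeta\rangle|\le Cb(S).\tag{4}$$

If moreover $S\subset[0,\rho]^d$ and $\|z\|_1\le1$ on $S$, then for $u\ge0$,

$$P\Big(\sup_{z\in S}|\langle z,\zeta\rangle|>C\big(b(S)+u\sqrt\rho\big)\Big)\le2e^{-u^2}.\tag{5}$$

**Proof of Lemma 2.** If the coordinates of $h$ have one sign, negative association and Hoeffding's lemma give

$$Ee^{\langle h,\zeta\rangle}\le\prod_jEe^{h_j\zeta_j}\le e^{\|h\|_2^2/2}.$$

Splitting a general $h$ into its positive and negative parts and applying the Cauchy-Schwarz inequality, we obtain the hypothesis of (T).

Apply (BL) to $S\cup\{0\}$, and subtract the decomposition of $0$ from that of every point. We get $z=z'+z''$ with $\|z'\|_1\le Cb(S)$, where the set $S''$ of the points $z''$ contains $0$ and satisfies $g(S'')\le Cb(S)$. Since $|\langle z',\zeta\rangle|\le\|z'\|_1$, (T) gives (4).

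For (5), project each coordinate of $z''$ onto $[0,\rho]$. This fixes $0$ and does not increase $\|z-z''\|_1$. By the Sudakov-Fernique inequality it does not increase $g(S'')$. As $b(S)\le1$, we now have $\|z''\|_2^2\le\rho\|z''\|_1\le C\rho$, and (T) applies again. ∎

The next lemma turns a gain that holds *on average* in each column into a gain that holds in *all columns simultaneously*, however many there are.

**Lemma 3.** For $0<\delta,\theta<1$ there are $\gamma,c>0$, depending only on $\delta$ and $\theta$, with the following property. Let $T\subset\Delta_m$ be compact and convex, let $y^\circ\in T$, let $D$ be a tolerance matrix, and let $B$ be a nonempty set of columns. Suppose that a function $W$ of $\sigma$, with values in $\operatorname{conv}(T\cup\{0\})$, satisfies

$$E\sum_iW_id_{ik}\sigma_{ik}\ge\delta\qquad(k\in B).\tag{6}$$

Then there are independent centered errors $|\xi_{ik}|\le d_{ik}$, vanishing for $k\notin B$, such that with probability at least $c$ some $y\in T$ satisfies

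$$\sum_i\big((1-\theta)y_i^\circ+\theta y_i\big)\xi_{ik}\ge\gamma\qquad\text{for all }k\in B.\tag{7}$$

**Proof of Lemma 3.** *Step 1: a rare event for each row.* Put $w_i=EW_i$, so that $\sum_i w_i\le1$. Define

$$B_i=\{k\in B:\ EW_i\sigma_{ik}\ge\delta w_i/2\},\qquad \ell_i=|B_i|.$$

The rows with $k\notin B_i$ contribute at most $\delta/2$ to (6). Hence

$$\sum_{i:\,k\in B_i}w_id_{ik}\ge\delta/2\qquad(k\in B).\tag{8}$$

For $\ell_i\ge1$ let $\bar\sigma_i=\ell_i^{-1}\sum_{k\in B_i}\sigma_{ik}$, and let $R$ be the set of these rows for which $\bar\sigma_i\ge\delta/4$. The events $\{i\in R\}$ are independent. We have $EW_i\bar\sigma_i\ge\delta w_i/2$ and $\bar\sigma_i\le\delta/4+1_{\{i\in R\}}$. Together with Hoeffding's inequality, this gives

$$EW_i1_{\{i\in R\}}\ge\delta w_i/4,\qquad P(i\in R)\le e^{-\delta^2\ell_i/32}\qquad(\ell_i\ge1).\tag{9}$$

*Step 2: boundedly many classes of columns.* For integers $u\ge1$ put

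$$h_k(u)=\sum_{i:\,k\in B_i,\ \ell_i\ge u}w_id_{ik},\qquad F(u)=\sum_{i:\,\ell_i\ge u}w_i .$$

For $k\in B$, let $u(k)$ be the largest $u$ with $h_k(u)\ge\delta/4$. It exists by (8).

If $u(k)\le u$, then (8) shows that the rows with $k\in B_i$ and $\ell_i\le u$ have total weight $w_i$ at least $\delta/4$. Summing over such $k$, and using $\sum_{\ell_i\le u}w_i\ell_i\le u$, we obtain

$$|\{k\in B:\ u(k)\le u\}|\le4u/\delta.\tag{10}$$

Divide $B$ into at most $9/\delta$ classes according to the value of $\lfloor8F(u(k))/\delta\rfloor$. For a class $G$ let $u_G=\max_{k\in G}u(k)$. If $k\in G$, then

$$h_k(u(k))-h_k(u_G)\le F(u(k))-F(u_G)\le\delta/8.$$

Therefore

$$|G|\le4u_G/\delta,\qquad h_k(u_G)\ge\delta/8\quad(k\in G).\tag{11}$$

Choose an integer $r=r(\delta,\theta)$ so large that, with $q=e^{-\delta^3r/320}$ and $L=13r/\delta$,

$$q\le\frac{\theta\delta^2}{128L},\qquad 8192\,u\le\delta^5\lfloor e^{\delta^2u/64}\rfloor\quad\text{for all }u\ge r.\tag{12}$$

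Split each class with $u_G\ge r$ into at most $r$ nonempty *blocks*, each of size at most $\lceil|G|/r\rceil\le5u_G/(\delta r)$. By (10), the other classes contain at most $4r/\delta$ columns altogether, and we treat these columns singly. The blocks and the single columns are called *pieces*. Their number $L'$ is at most $L$.

On each piece $H$ we shall define errors, a point $y^H\in T$ determined by these errors, and a success event of probability at least $\delta/2$. Different pieces use independent randomness.

*Step 3: blocks.* Let $H$ be a block of the class $G$, and write $u=u_G$. For $k\in H$ put $\xi_{ik}=d_{ik}(\eta_{ik}-q)$, where the $\eta_{ik}$ are independent Bernoulli variables with mean $q$. Let $y^H$ maximize

$$\min_{k\in H}\sum_iy_id_{ik}\eta_{ik}$$

over $T$. Success means that the maximum is at least $\delta^2/64$.

We estimate its probability by sprinkling. Let $R'$ be the set of rows in which $\eta_{ik}=1$ for all $k\in H$. Rows belong to $R'$ independently, each with probability at least $q^{5u/(\delta r)}=e^{-\delta^2u/64}$.

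Take $\nu=\lfloor e^{\delta^2u/64}\rfloor$ independent copies $(W^{(j)},R^{(j)})$ of $(W,R)$, and let $I=\{i:\ell_i\ge u\}$. By (9), rows belong to $I\cap\bigcup_jR^{(j)}$ independently, each with probability at most $\nu e^{-\delta^2u/32}\le e^{-\delta^2u/64}$. We may thus couple the copies with $\eta$ so that $I\cap\bigcup_jR^{(j)}\subset R'$.

The average of the $W^{(j)}$ is coordinatewise at most some $y\in T$. For $k\in H$ this $y$ satisfies

$$\sum_iy_id_{ik}\eta_{ik}\ \ge\ \frac1\nu\sum_{j=1}^\nu\ \sum_{i\in I\cap R^{(j)}}W^{(j)}_id_{ik}.$$

The inner sums are independent and lie in $[0,1]$. By (9) and (11), their mean is at least $(\delta/4)h_k(u)\ge\delta^2/32$. By Chebyshev's inequality, the right-hand side is below $\delta^2/64$ with probability at most $1024/(\nu\delta^4)$. Since $|H|\le4u/\delta$, (12) shows that $H$ succeeds with probability at least $1/2$.

*Step 4: single columns.* Put

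$$c=\tfrac12(\delta/2)^L,\qquad \omega=\frac{c\,\theta^2\delta^2}{16L^3}.$$

Call a single column $H=\{k\}$ *heavy* if $y_jd_{jk}\ge\omega$ for some $y\in T$ and some row $j$. In that case fix such $y$ and $j$, and take $y^H=y$. Let $\xi_{jk}=\pm d_{jk}$ with equal probabilities, and let the other errors of the column vanish. Success means $\xi_{jk}=d_{jk}$.

Otherwise call the column *light*. Let its errors be independent and equal to $\pm d_{ik}$ with equal probabilities, and let $y^H$ maximize $\sum_iy_i\xi_{ik}$ over $T$. Success means that this maximum is at least $\delta/2$. Its positive part is at most $1$, and has mean at least $\delta$ by (6). So success has probability at least $\delta/2$.

*Step 5: averaging.* Let $y$ be the average of the $L'$ points $y^H$, and put $z=(1-\theta)y^\circ+\theta y\in T$. Then $z\ge(\theta/L)y^H$ coordinatewise for every $H$.

All pieces succeed with probability at least $2c$. On this event, a column $k$ in a block satisfies

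$$\sum_iz_i\xi_{ik}\ge\frac{\theta\delta^2}{64L}-q\ge\frac{\theta\delta^2}{128L},$$

and a heavy column satisfies $\sum_iz_i\xi_{ik}\ge\theta\omega/L$.

For a light column $H=\{k\}$, write $z=(\theta/L')y^H+z'$. The vector $z'$ is independent of the errors in column $k$, and $0\le z'\le z$. Hence

$$E\Big(\sum_iz'_i\xi_{ik}\Big)^2=E\sum_i(z_i'd_{ik})^2\le\omega.$$

The probability that $\sum_iz'_i\xi_{ik}<-\theta\delta/(4L)$ for some light column is therefore at most $16\omega L^3/(\theta\delta)^2=c$. Outside this event, every successful light column has $\sum_iz_i\xi_{ik}\ge\theta\delta/(4L)$.

Thus (7) holds with probability at least $c$, with $\gamma=(\theta/L)\min(\delta^2/128,\omega)$. ∎

Finally we measure how widely the nearly optimal solutions are spread. Let $\|x\|_{(j)}$ be the sum of the $j$ largest coordinates of $x$. For $0<\varepsilon<1$ define

$$s_\varepsilon=\min\{j\ge1:\|x\|_{(j)}>\varepsilon\text{ for all }x\in X_\varepsilon\},$$

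$$t_{\varepsilon,K}=\min\{j\ge1:\|y\|_{(j)}>\varepsilon\text{ for some }y\in Y_K\}.$$

**Lemma 4.** Write $s=s_\varepsilon$ and $t=t_{\varepsilon,K}$.

(a) Some $x\in X_\varepsilon$ is a sum $x'+x''$ of nonnegative vectors with $\|x'\|_1\le\varepsilon$ and $\|x''\|_\infty\le1/s$. Every $y\in Y_K$ has such a decomposition $y'+y''$, with $t$ in place of $s$.

(b) There is a nonempty set $B$ of at most $2s/\varepsilon$ columns with the following property. If a matrix $\eta$ has nonnegative entries, and some $y\in Y_K$ has $(y^T\eta)_k\ge2(K+\varepsilon)/\varepsilon$ for all $k\in B$, then $v(A+\eta)\ge v(A)+\varepsilon$.

(c) Let all $d_{ik}=1$, let $\varphi(x)=E\max_{y\in Y_K}|y^T\sigma x|$, and let $e$ be the uniform probability vector on $s$ columns. Then the vector $x''$ of (a) satisfies $\varphi(x'')\le\varphi(e)\le\kappa_{\varepsilon,K}/\varepsilon$.

**Proof of Lemma 4.** (a) Some $x\in X_\varepsilon$, and every $y\in Y_K$, has mass at most $\varepsilon$ on its $s-1$, respectively $t-1$, largest coordinates. Remove these coordinates, and note that the $j$th largest coordinate of a probability vector is at most $1/j$.

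(b) We have $\|x\|_{(s)}=\max\{\langle u,x\rangle:u\in[0,1]^n,\ \sum_k u_k=s\}$. By the minimax theorem, one such $u$ has $\langle u,x\rangle\ge\varepsilon$ on all of $X_\varepsilon$. Let $B=\{k:u_k\ge\varepsilon/2\}$. Then $|B|\le2s/\varepsilon$, and $x(B)\ge\varepsilon/2$ on $X_\varepsilon$.

For $x\in X_\varepsilon$, the given $y$ has $y^T(A+\eta)x\ge v(A)-K+(K+\varepsilon)$. For $x\notin X_\varepsilon$, some coordinate of $Ax$, and hence of $(A+\eta)x$, exceeds $v(A)+\varepsilon$.

(c) The function $\varphi$ is a seminorm that is invariant under permutations and sign changes of the coordinates. It therefore does not increase when coordinates are deleted or averaged. So $\varphi(x)\ge\|x\|_{(s)}\varphi(e)\ge\varepsilon\varphi(e)$ on $X_\varepsilon$, which is the second inequality. The first holds because $x''$ is a convex combination of vectors having at most $s$ nonzero coordinates, all equal to $1/s$. ∎

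## 2. Results

We begin with the weak law. Nothing is assumed about the mean matrices or their dimensions.

**Theorem 1.** For any sequence of matrices $A_N$ and tolerance matrices $D_N$, the following are equivalent.

(i) The weak law holds for all $D$-bounded independent errors.

(ii) The weak law holds for all $D$-bounded NA errors.

(iii) For all $\varepsilon,K>0$, both $\kappa_{\varepsilon,K}(A_N,D_N)$ and $\kappa_{\varepsilon,K}(-A_N^T,D_N^T)$ tend to zero.

More precisely, the following two statements hold for every single pair $(A,D)$.

(a) If $\xi$ is centered and NA, with $|\xi_{ik}|\le Kd_{ik}$, then

$$E\big(v(A+\xi)-v(A)\big)_+\le\varepsilon+CK\kappa_{\varepsilon,K}(A,D).\tag{13}$$

(b) If $\kappa_{\varepsilon,K}(A,D)\ge4\delta>0$, there are independent centered errors with $|\xi_{ik}|\le Md_{ik}$ and

$$P\big(v(A+\xi)\ge v(A)+\varepsilon/2\big)\ge c,\tag{14}$$

where $M$ and $c>0$ depend only on $\varepsilon$, $K$ and $\delta$.

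**Proof of Theorem 1.** For (a), apply Lemma 1 to a minimizer $x$ in (3). Then apply (4) to the set $S=\{(y_id_{ik}x_k)_{i,k}:y\in Y_K\}$ and the variables $\zeta_{ik}=\xi_{ik}/(Kd_{ik})$, with $0/0=0$.

For (b), write $v=v(A)$ and $\lambda=\varepsilon/\delta$. Since $\kappa_{\varepsilon,K}$ is nondecreasing in $K$, we may assume $K\ge\lambda$. Put $T=Y_K$.

The functions $W$ of $\sigma$ with values in $\operatorname{conv}(T\cup\{0\})$ form a finite-dimensional compact convex set. By the symmetry of $\sigma$, every $x\in X_\varepsilon$ satisfies

$$\max_W\ E\sum_{i,k}W_id_{ik}\sigma_{ik}x_k=E\Big(\max_{y\in T}\sum_{i,k}y_id_{ik}\sigma_{ik}x_k\Big)_+\ge2\delta .$$

By the minimax theorem, one function $W$ serves for all $x\in X_\varepsilon$. That is, the numbers $f_k=E\sum_iW_id_{ik}\sigma_{ik}\le1$ satisfy $\sum_kf_kx_k\ge2\delta$ on $X_\varepsilon$. The set $B=\{k:f_k\ge\delta\}$ then satisfies (6), and $x(B)\ge\delta$ on $X_\varepsilon$.

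Consider the game with payoff $y^TAx+\lambda x(B)$. Treating $x\in X_\varepsilon$ and $x\notin X_\varepsilon$ separately, we see that its value is at least $v+\varepsilon$. So there is $y^\circ$ with

$$y^{\circ T}Ax\ge v+\varepsilon-\lambda x(B)\qquad\text{for all }x\in\Delta_n.\tag{15}$$

Since $\lambda\le K$, we have $y^\circ\in T$.

Apply Lemma 3 with $\theta=\varepsilon/(2(K+\varepsilon))$, and call the resulting errors $\xi'$. On the event (7), let $z=(1-\theta)y^\circ+\theta y$. For every $x\in\Delta_n$ we then have $z^T\xi'x\ge\gamma x(B)$. Moreover, by (15),

$$z^TAx\ge(1-\theta)\big(v+\varepsilon-\lambda x(B)\big)+\theta(v-K)\ge v+\varepsilon/2-\lambda x(B).$$

Hence $\xi=(\lambda/\gamma)\xi'$ satisfies (14).

Now (a), applied to $A$ and to $-A^T$, shows that (iii) implies (ii). Clearly (ii) implies (i). If (iii) fails, apply (b) along a subsequence, to $A$ or to $-A^T$, and take zero errors for the remaining $N$. This contradicts (i). ∎

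**Remark.** The proof uses only that the two strategy sets are compact convex subsets of simplices. Theorem 1 therefore also covers the saddle value of a Lagrangian $c^Tx+y^T(b-Ax)$ over nonnegative $x,y$ with $\|x\|_1,\|y\|_1\le R$, for fixed $R$. Indeed, this Lagrangian is bilinear in the probability vectors $(1,x,R-\|x\|_1)/(1+R)$ and $(1,y,R-\|y\|_1)/(1+R)$. In this form the data may have any signs, and $b$ and $c$ may contain errors too.

For the strong law, the matrices $\xi_N$ are defined on one probability space. Their joint distribution for different $N$ is arbitrary.

**Theorem 2.** Let all $d_{ik}=1$. For any sequence $A_N$, the following are equivalent.

(i) The strong law holds for all bounded independent errors.

(ii) The strong law holds for all bounded NA errors.

(iii) Condition (iii) of Theorem 1 holds, and each of the sequences $A_N$ and $-A_N^T$ satisfies

$$\sum_N\exp(-c\,s_\varepsilon t_{\varepsilon,K})<\infty\qquad\text{for all }c,K>0\text{ and }0<\varepsilon<1.\tag{16}$$

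**Proof of Theorem 2.** Assume (iii), and let $\xi$ be NA with $|\xi_{ik}|\le K$. Fix $\varepsilon$ and use the notation of Lemma 4. For $y\in Y_K$,

$$|y^T\xi x|\le2K\varepsilon+|y''^T\xi x''|.$$

The matrices $(y''_ix''_k)$, $y\in Y_K$, have entries in $[0,1/(st)]$ with sum at most $1$. The set $S$ of these matrices satisfies

$$b(S)\le\varepsilon+\varphi(x'')\le\varepsilon+\kappa_{\varepsilon,K}/\varepsilon.$$

Lemma 1 and (5), with $u=\varepsilon\sqrt{st}$, give

$$P\big(v(A+\xi)-v(A)>\varepsilon+CK(\varepsilon+\kappa_{\varepsilon,K}/\varepsilon)\big)\le2e^{-\varepsilon^2st}.$$

By the Borel-Cantelli lemma, $\limsup\,(v(A+\xi)-v(A))\le(1+CK)\varepsilon$ almost surely. Letting $\varepsilon\to0$ and repeating the argument for $-A^T$, we obtain (ii), and hence (i).

Assume (i). Then condition (iii) of Theorem 1 holds. Suppose that the series (16) diverges for some $c,\varepsilon,K$, say for $A_N$. Take $B$ from Lemma 4(b). Take $y\in Y_K$ and a set $J$ of $t$ rows with $y(J)>\varepsilon$.

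Put $M=2(K+\varepsilon)/\varepsilon^2$ and $\pi=e^{-c\varepsilon/2}$. On $J\times B$ let the errors be independent, equal to $M$ with probability $\pi$ and to $-M\pi/(1-\pi)$ otherwise. Let all other errors vanish. These errors are centered and bounded.

With probability $\pi^{t|B|}\ge e^{-cst}$, all errors on $J\times B$ equal $M$, and then $v(A+\xi)\ge v(A)+\varepsilon$ by Lemma 4(b). If the $\xi_N$ are independent of each other, this happens infinitely often almost surely, contrary to (i). ∎

When the means are bounded, the criterion becomes explicit and unbounded errors can be allowed. For $1<p<\infty$, let $\mathcal E_p$ be the class of sequences of centered errors with $\sup_{N,i,k}E|\xi_{ik}|^p<\infty$, and put $\tau_p(m)=m^{1/p}$. Let $\mathcal E_\infty$ be the class of those with $\sup_{N,i,k}Ee^{c|\xi_{ik}|}<\infty$ for some $c>0$, and put $\tau_\infty(m)=\log(2m)$.

**Theorem 3.** Suppose that $|a_{ik}|\le\Gamma$ for a constant $\Gamma>0$ and all $N,i,k$. For $1<p\le\infty$, the following are equivalent.

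(i) The weak law holds for all independent errors in $\mathcal E_p$.

(ii) The weak law holds for all errors in $\mathcal E_p$ such that each row is NA and each column is NA.

(iii) There are $\varepsilon_N\to0$, $x\in X_{\varepsilon_N}$ and $y\in Y_{\varepsilon_N}$ such that

$$\tau_p(m)\|x\|_\infty\to0,\qquad\tau_p(n)\|y\|_\infty\to0.$$

**Proof of Theorem 3.** Clearly (ii) implies (i). In the other two implications we treat upward deviations and the vector $x$. The remaining half follows by passing to $-A^T$.

*(iii) implies (ii).* Fix $0<\varepsilon<1/2$ and a constant $\Lambda\ge2/\varepsilon$. Put $\rho=\|x\|_\infty$ and $h=\Lambda\log(2m)$.

Let $p=\infty$. For small $u\ge0$ we have $Ee^{u\xi_{ik}}\le e^{Mu^2}$, with a constant $M$. Since $h\rho\to0$ and the rows are NA,

$$Ee^{h(\xi x)_i}\le e^{Mh^2\rho}\le2m$$

for large $N$. Thus $P(\max_i(\xi x)_i>\varepsilon)\le(2m)^{2-\Lambda\varepsilon}\le2^{2-\Lambda\varepsilon}$. This suffices, because $\Lambda$ is arbitrary and $v(A+\xi)\le v(A)+\varepsilon_N+\max_i(\xi x)_i$.

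Let $p<\infty$ and $E|\xi_{ik}|^p\le M^p$. We combine the truncation method of Fuk and Nagaev [7] with the removal of a few columns, in the spirit of the regularization of random matrices [11].

Choose $U>0$ with $M^pU^{1-p}\le\varepsilon$, and put $V=\Lambda m^{1/p}$. Let $\zeta_{ik}$ be the projection of $\xi_{ik}$ onto $[-U,V]$. The rows of $\zeta$ are NA, $E\zeta_{ik}\le\varepsilon$, and $|\zeta_{ik}|\le|\xi_{ik}|$.

Let $r=\min(p,2)$. The inequality $e^u\le1+u+e^a|u|^r$, valid for $a\ge0$ and $u\le a$, gives

$$Ee^{h(\zeta x)_i}\le\exp\big(h\varepsilon+e^{h\rho V}h^rM^r\rho^{r-1}\big).$$

Here $h\rho V=o(\log (2m))$ and $\rho^{r-1}=o(m^{-(r-1)/p})$, so the last term in the exponent tends to zero. For large $N$, therefore,

$$P\big(\max_i(\zeta x)_i>2\varepsilon\big)\le2me^{-h\varepsilon}\le2^{1-\Lambda\varepsilon}.\tag{17}$$

Let $\beta$ be the mass that $x$ gives to the columns containing an error larger than $V$. Then $E\beta\le(M/\Lambda)^p$. Suppose that $\beta\le\varepsilon/(1+U+\Gamma)$ and $\max_i(\zeta x)_i\le2\varepsilon$. Delete those columns from $x$ and normalize, obtaining $\tilde x\in\Delta_n$. For every $i$,

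$$(A\tilde x)_i\le v(A)+\varepsilon_N+2\Gamma\beta,\qquad(\xi\tilde x)_i\le\frac{2\varepsilon+U\beta}{1-\beta}\le6\varepsilon .$$

Hence $v(A+\xi)\le v(A)+\varepsilon_N+8\varepsilon$. By (17) and Markov's inequality, the upper limit of the exceptional probability tends to zero as $\Lambda\to\infty$.

*(i) implies (iii).* It suffices to prove that $s_\varepsilon/\tau_p(m)\to\infty$ for every $0<\varepsilon<1/2$. Indeed, normalizing the vector $x''$ of Lemma 4(a) gives a point of $X_{(1+2\Gamma)\varepsilon}$ with coordinates at most $2/s_\varepsilon$, and we may then let $\varepsilon$ tend to zero slowly.

Suppose instead that $s=s_\varepsilon=O(\tau_p(m))$ along a subsequence. Take $K=2\Gamma$, so that $Y_K=\Delta_m$.

First suppose that $p=\infty$, or that $m$ is bounded along a further subsequence. Then $s=O(\log(2m))$. Put $j=\min(s,\lfloor\log_2(2m)\rfloor)$. With probability at least $1-e^{-1/2}>1/3$, some row of $\sigma$ equals $+1$ in $j$ prescribed columns. Lemma 4(c) and the monotonicity of $\varphi$ give

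$$\kappa_{\varepsilon,K}\ge\varepsilon\varphi(e)\ge\frac{\varepsilon j}{3s},$$

which is bounded away from zero. By Theorem 1, the weak law fails for some bounded independent errors, contrary to (i).

In the remaining case, $p<\infty$ and $m\to\infty$. Take $B$ from Lemma 4(b), and fix $1<\alpha<p$. Put $Q=2(K+\varepsilon)/\varepsilon$ and $V=4Q|B|=O(m^{1/p})$. With independent variables $U_{ik}$, uniform on $(0,1)$, define

$$\eta_{ik}=V\min\{1,(mU_{ik})^{-1/\alpha}\}.$$

Then

$$E\eta_{ik}^p\le\frac{p}{p-\alpha}\,\frac{V^p}m=O(1),\qquad E\eta_{ik}\le\frac{\alpha}{\alpha-1}Vm^{-1/\alpha}\to0 .$$

So the errors $\xi=\eta-E\eta$, taken to be zero off the subsequence, belong to $\mathcal E_p$.

Let $Z_k=\max_i\eta_{ik}$. Since $V/Z_k\le1+m\min_iU_{ik}$, we have $E(1/Z_k)\le2/V$. By Markov's inequality, $\sum_{k\in B}Q/Z_k\le1$ with probability at least $1/2$.

On this event, for each $k\in B$ add weight $Q/Z_k$ to a row attaining $Z_k$, and distribute the remaining weight arbitrarily. The resulting $y\in\Delta_m$ has $(y^T\eta)_k\ge Q$ on $B$. Lemma 4(b) gives $v(A+\xi)\ge v(A)+\varepsilon-o(1)$, contrary to (i). ∎

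The first example shows that, for unbounded means, Theorems 1 and 2 reach programs whose solutions are too concentrated for condition (iii) of Theorem 3. It also shows that joint negative association cannot be replaced in those theorems by the row and column hypothesis of [6].

**Example 1.** Let $G=\lceil\exp(N^{3/2})\rceil$ and $m=GN$. Index the rows by pairs $(g,j)$ with $1\le g\le G$ and $j\in\mathbb Z_N$. There are $N$ main columns, indexed by $k\in\mathbb Z_N$, whose entries all equal $1$. There are also $m$ auxiliary columns $(g,j)$, whose entry in row $(g',j')$ is

$$2+m^2\,1_{\{g'=g\}}\big(1_{\{j'=j\}}-1/N\big).$$

Thus $m/n\to1$. The uniform $y$ yields $1$ on the main columns and $2$ on the others. Hence $\mu^{(0)}=1$, and every optimal primal solution is supported on the $N\sim(\log m)^{2/3}$ main columns.

Let $\hat y$ be obtained from $y$ by averaging within each group $g$. If $y\in Y_K$, the auxiliary columns force $y-\hat y\ge-(K+1)/m^2$ coordinatewise, so $\|y-\hat y\|_1\le2(K+1)/m$.

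Let all $d_{ik}=1$. Use the uniform $x$ on the main columns for $A$, and the uniform $y$ for $-A^T$. The usual bound for maxima of averages of signs gives

$$\kappa_{\varepsilon,K}(A,D)\le\frac{2(K+1)}m+\frac{\sqrt{2\log(2G)}}N\to0,\qquad\kappa_{\varepsilon,K}(-A^T,D^T)\le\sqrt{\frac{2\log(2n)}m}\to0 .$$

The same two vectors show that $s_\varepsilon>\varepsilon N$ for both matrices. By Theorem 2, the strong law holds for all bounded NA errors.

Now put $\xi_{(g,j),k}=\sigma_{g,j+k}$ on the main columns, and zero elsewhere. Every row has independent entries, and so has every column. Since $G2^{-N}\to\infty$, with probability tending to one some group $g$ has all its signs equal to $+1$. The uniform $y$ on that group then yields $2$ on every column. Hence $\mu\le1/2$, and the weak law fails.

The second example shows that boundedness of the errors in Theorem 1 cannot be replaced by stochastic domination, even by a variable with all moments finite.

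**Example 2.** Let $n_N=2^{5^N}$ and $m_N=\lceil\exp\sqrt{n_N}\rceil$, and let all entries of $A_N$ equal $1$. Let $Z$ equal $n_N$ with probability $1/m_N$ for each $N\ge1$, and equal $1$ otherwise. All moments of $Z$ are finite.

Consider independent centered errors with $P(|\xi_{ik}|>u)\le MP(MZ>u)$ for all $u$, where $M$ is a constant. Call a column *clean* if all its errors have modulus at most $Mn^{1/5}$. For large $N$, the columns are clean independently, each with probability at least $(1-2M/m)^m\ge e^{-3M}$. So, with probability tending to one, a fixed positive fraction of them are clean.

Given the set of clean columns, their errors are independent, are bounded by $Mn^{1/5}$, and have means that are uniformly $o(1)$. Since $n^{1/5}\sqrt{(\log m)/n}\to0$, Hoeffding's inequality shows that all row averages over the clean columns tend to zero uniformly, in probability. So do all column averages, by Chebyshev's inequality and $n/m\to0$. Thus the weak law holds for all such errors.

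Now mark one uniformly random row in each column, independently. Let $\xi_{ik}=n-n/m$ at the marked entries and $\xi_{ik}=-n/m$ elsewhere. This matrix is NA [9], and $P(|\xi_{ik}|>u)\le P(Z>u)$. The empirical distribution $y$ of the marked rows has $(y^T\xi)_k\ge1-n/m$ for every $k$. Hence $\mu\le1/2+o(1)$, while $\mu^{(0)}=1$.

We do not know a criterion for arbitrary unbounded means when the errors are unbounded, or when they are NA only within rows and columns.
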